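\documentclass[11pt]{amsart}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Phase retrieval without phaseless reconstruction]{Phase retrieval without phaseless reconstruction: the size of the exceptional set}
\author{Claude}
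\date{Autonomous unpublished manuscript}

\begin{abstract}
In 2015, Botelho-Andrade/Casazza/Nguyen/Tremain \cite{BCNT} showed that intensity measurements which determine the phases of the coordinates of every vector also determine every vector. We find how much of this survives when the phases are determined only on a nonempty open set, assumed Zariski open in the real case. For projections of rank at most $r$ in dimension $m\ge 2$, the vectors in this set which cannot be reconstructed have real codimension at least $\lceil (m-1)/(2\rho-1)\rceil-1$, where $\rho=\min\{r,\lfloor m/2\rfloor\}$. This is attained for all $m$ and $r$, over both fields. In particular, {\it almost everywhere} phase retrieval and phaseless reconstruction are equivalent for vectors exactly when $m\ge3$, and for arbitrary projections exactly when $m$ is odd. Finally, for $m\ge 3$, any $2m-1$ complex vectors determine the phases of almost no vector.
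\end{abstract}

\maketitle

\section{Introduction}

One can ask intensity measurements to recover a signal, or only to recover the phases of its coordinates. Two vectors $x=(x_1,\ldots,x_m)$ and $y=(y_1,\ldots,y_m)$ in $\HH_m$ have the {\bf same phases} if $y_j=t_jx_j$ with $t_j>0$ for every $j$. As in \cite{BCNT}, this forces $x$ and $y$ to vanish in the same coordinates. We will study both recovery problems one signal at a time.

\begin{definition}
Let $\{P_i\}_{i=1}^n$ be nonzero orthogonal projections on $\HH_m$. Write $x\sim y$ if
\[ \|P_ix\|=\|P_iy\| \quad\text{for all } i=1,2,\ldots,n.\]
\begin{enumerate}
\item The family does {\bf phase retrieval at $x$} if for each $y\sim x$ there is a $|\theta|=1$ such that $x$ and $\theta y$ have the same phases. The set of these $x$ is denoted $\cP$.
\item The family does {\bf phaseless reconstruction at $x$} if for each $y\sim x$ there is a $|\theta|=1$ such that $x=\theta y$. The set of these $x$ is denoted $\cR$.
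\end{enumerate}
A family of vectors is identified with the corresponding rank one projections.
\end{definition}

Clearly $\cR\subset\cP$. Balan/Casazza/Edidin \cite{BCE} began the study of frames with $\cR=\HH_m$. Botelho-Andrade/Casazza/Nguyen/Tremain \cite{BCNT} proved that $\cP=\HH_m$ implies $\cR=\HH_m$. They also introduced weak phase retrieval, in which zero coordinates are ignored. This was developed in \cite{BCGJT}, and the real frames which do it were described in \cite{ACRHD,CA}. All of these results assume something about every signal.

In another direction, one may discard a null set of signals. Generic families of $m+1$ real vectors or $2m$ complex vectors reconstruct almost every signal, and $m+1$ is minimal in the real case \cite{BCE,FMNW,HRWX}. Recently, Xu \cite{X} proved that $\cR$ has measure zero for any $2m-1$ complex vectors. What is called almost everywhere phase retrieval in \cite{HRWX,X} is a property of $\cR$, and the larger set $\cP$ is not considered there.

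The proofs in \cite{BCNT} make essential use of signals with a zero coordinate, and these form a null set. So we ask: {\it If the phases are retrieved at most signals, how many of these signals can fail to be reconstructed?} Suppose $\cP$ contains a nonempty open set $\Omega$, which in the real case is Zariski open, and the projections have rank at most $r$. We will show that $\Omega\setminus\cR$ has real codimension at least
\begin{equation}\label{kappa}
\kappa(m,r)=\left\lceil\frac{m-1}{2\rho-1}\right\rceil-1,
\qquad \rho=\min\{r,\lfloor m/2\rfloor\}.
\end{equation}
For vectors, this says that the exceptional set has real dimension at most $2$ in $\RR_m$ and at most $m+2$ in $\CC_m$. We then construct families attaining \eqref{kappa} for all $m\ge2$ and $r\ge 1$, where $\Omega$ is the set of vectors with no zero coordinate. This has three consequences.
\begin{enumerate}
\item Suppose $m$ is odd or all ranks are less than $m/2$. Then phase retrieval at almost every vector is equivalent to phaseless reconstruction at almost every vector. In the complex case, $\cP\setminus\cR$ is a null set for every such family.
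\item In each even dimension there are projections of rank $m/2$ which retrieve the phases of every vector with no zero coordinate, and reconstruct almost no vector.
\item For $m\ge3$, Xu's theorem holds with $\cP$ in place of $\cR$. So determining just the $m-1$ relative phases, on any set of positive measure, already takes $2m$ complex vectors.
\end{enumerate}

Throughout, $m\ge2$, $\FF$ is $\RR$ or $\CC$, and $\HH_m=\FF^m$ is written $\RR_m$ or $\CC_m$ when the field matters. Inner products are linear in the first variable. For $S\subset[m]$, the vectors supported on $S$ form the subspace $\HH_S$, and $x_S$ is the projection of $x$ onto it. Dimensions of sets are real dimensions, and the empty set has infinite codimension.

\section{Phase Retrieval on a Set of Vectors}

We will use some standard facts about semialgebraic sets \cite[Chapter 2]{BCR}. By the Tarski--Seidenberg theorem, $\cP$, $\cR$ and the interior of $\cP$ are semialgebraic. A semialgebraic set is a finite union of smooth manifolds, and its dimension is the largest of their dimensions. Polynomial maps do not increase dimension, and passing to the Zariski closure preserves it. A semialgebraic set has measure zero if and only if its interior is empty.

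\begin{definition}
A nonempty set $\Omega\subset\HH_m$ is {\bf admissible} if
\begin{enumerate}
\item in the complex case, $\Omega$ is open and semialgebraic;
\item in the real case, $\Omega$ is the complement of an algebraic set.
\end{enumerate}
\end{definition}

In the complex case every open subset of $\cP$ lies in the interior of $\cP$, so nothing is lost by requiring $\Omega$ to be semialgebraic. Example \ref{realex} will show why more is needed in the real case. We start with two observations.

\begin{observation}\label{o1}
If $\cP$ has nonempty interior, then $G=\sum_iP_i$ is positive definite. Indeed, suppose $P_iz=0$ for all $i$ and $z_j\ne0$. Take $x\in\cP$ with no zero coordinate. Then $x\sim x-(x_j/z_j)z$, and the latter vector has a zero coordinate, which is impossible.
\end{observation}

\begin{observation}\label{o2}
If $\|a\|=\|b\|$ and $s\in\FF$, then expanding the squares gives $\|a+sb\|=\|b+\bar sa\|$. Hence
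\[ x\sim y\quad\text{implies}\quad x+sy\sim y+\bar sx.\]
\end{observation}

The second observation is well known; compare \cite[Lemma 3.5]{HRWX}. For real frames doing weak phase retrieval, the two ratios $t$ and $1/t$ in the next proposition were found in \cite[Theorem 14]{ACRHD} and \cite[Theorem 8]{CA}. We need a local version for projections over both fields.

\begin{proposition}\label{structure}
Let $\Omega\subset\cP$ be admissible. Suppose $x\in\Omega$, $y\sim x$, and $y$ is not a unimodular multiple of $x$. Then there are $S\subset[m]$, nonzero vectors $p\in\HH_S$ and $q\in\HH_{S^c}$, and scalars $0<t<1$ and $|\theta|=1$ with
\[ p\sim q,\qquad x=p+tq,\qquad \theta y=tp+q.\]
In particular, the ratios $|y_j|/|x_j|$, $j\in\supp x$, take exactly the two values $t$ and $1/t$.
\end{proposition}

\begin{proof}
After multiplying $y$ by a unimodular scalar, $y_j=t_jx_j$ with $t_j>0$. By Observation \ref{o2}, the vectors $x+sy$ and $y+\bar sx$ have the same measurements. Their coordinates are $(1+st_j)x_j$ and $(t_j+\bar s)x_j$. We claim that $h_j=t_j+1/t_j$ is constant on $\supp x$.

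\vskip6pt
\noindent{\bf Case 1}: $\FF=\CC$.
\vskip6pt
Let $s=\ii\delta$, with $0<\delta<1$ so small that $x+sy\in\Omega$. Then the phase of $(t_j+\bar s)/(1+st_j)$ is the same for all $j\in\supp x$. This is the phase of
\[ (t_j-\ii\delta)(1-\ii\delta t_j)=t_j\left(1-\delta^2-\ii\delta h_j\right),\]
and it determines $h_j$.

\vskip6pt
\noindent{\bf Case 2}: $\FF=\RR$.
\vskip6pt
The complement of $\Omega$ is algebraic and misses $x$, so $x+sy\in\Omega$ for all but finitely many $s$. For these $s$, the sign of
\[ (t_j+s)(1+st_j)=t_j(s^2+h_js+1)\]
is the same for all $j\in\supp x$. If $h_j<h_k$, then since $h_j\ge 2$ there is an interval of $\sigma>0$ with $h_j<\sigma+1/\sigma<h_k$. At $s=-\sigma$ the signs for $j$ and $k$ are opposite, a contradiction.

\vskip6pt
By the claim, there is $0<t\le1$ with $t_j\in\{t,1/t\}$ on $\supp x$. If only one value occurred, $y$ would be a positive multiple of $x$, and Observation \ref{o1} would give $y=x$. So $t<1$ and both values occur. Put $S=\{j\in\supp x:t_j=t\}$, $p=x_S$ and $q=x_{S^c}/t$. Then $x=p+tq$, $y=tp+q$, and
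\[ 0=\|P_ix\|^2-\|P_iy\|^2=(1-t^2)\left(\|P_ip\|^2-\|P_iq\|^2\right).\qedhere\]
\end{proof}

Since $p$ and $q$ have disjoint supports, $p\notin\cP$. So the case $\Omega=\HH_m$ recovers the equivalence proved in \cite{BCNT}.

For an admissible $\Omega\subset\cP$ and $S\subset[m]$, define the semialgebraic set
\[ Z_S=\left\{(p,q)\in\HH_S\times\HH_{S^c}:
\begin{array}{l} p\ne0\ne q,\quad p\sim q,\\ p+tq\in\Omega\text{ for some }0<t<1\end{array}\right\}.\]
Proposition \ref{structure} gives
\begin{equation}\label{cover}
\Omega\setminus\cR\ \subset\ \bigcup_S\,\{p+tq:(p,q)\in Z_S,\ 0<t<1\}.
\end{equation}
The next lemma shows that the pairs in $Z_S$ are rigid.

\begin{lemma}\label{rigid}
Let $(p,q)\in Z_S$, $u\in\HH_S$ and $v\in\HH_{S^c}$. Suppose there are scalars $\sigma_i$ with
\[ P_iu=\sigma_iP_ip\quad\text{and}\quad P_iv=\bar\sigma_iP_iq\quad\text{for all }i.\]
Then $u=\sigma p$ and $v=\bar\sigma q$ for a single scalar $\sigma$.
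\end{lemma}

\begin{proof}
Choose $0<t<1$ with $p+tq\in\Omega$. For $s\in\FF$ put
\[ x^s=p+tq+\bar sv,\qquad y^s=tp+su+q.\]
With $\beta_i=t+s\sigma_i$ we have
\[ P_ix^s=P_ip+\bar\beta_iP_iq,\qquad P_iy^s=P_iq+\beta_iP_ip.\]
So $x^s\sim y^s$ by Observation \ref{o2}. For all small $s$ we have $x^s\in\Omega$, and hence $x^s$ and $y^s$ have the same support. This gives $\supp u\subset\supp p$ and $\supp v\subset\supp q$.

Fix $j\in\supp p$ and $k\in\supp q$, and put $a=u_j/p_j$ and $b=\overline{v_k/q_k}$. For small $s$,
\[ \frac{|y^s_j|}{|x^s_j|}=|t+sa|<1,\qquad \frac{|y^s_k|}{|x^s_k|}=\frac1{|t+sb|}>1.\]
By Proposition \ref{structure} these two ratios are reciprocal. So $|t+sa|^2=|t+sb|^2$ for all small $s\in\FF$, and comparing first order terms gives $a=b$. Since $j$ and $k$ were arbitrary, the lemma follows.
\end{proof}

\section{The Lower Bound}

We will show that a set of small codimension cannot consist of rigid pairs. The argument is modeled on the null space of the second fundamental form of a submanifold, or of its Levi form in the complex case. The difficulty is that $n$ is arbitrary, so all $n$ measurements must be controlled by imposing conditions on only a few of them.

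\begin{lemma}\label{count}
Let $V=V_1\oplus V_2$ be an $m$-dimensional Hilbert space over $\FF$. For $1\le i\le n$, let $A_i:V_1\to\FF^r$ and $B_i:V_2\to\FF^r$ be linear, and put $L_i=A_i\oplus B_i$. Let $M\subset V$ be a nonempty smooth real submanifold of real codimension $c$ such that
\[ \|A_ip\|=\|B_iq\|\quad\text{for all }(p,q)\in M\text{ and all }i.\]
Then for some $z\in M$, the subspace
\[ K(z)=\{w\in V: L_iw\in\FF L_iz\text{ for all }i\}\]
satisfies $\dim_\FF K(z)\ge m-(2r-1)c$.
\end{lemma}

\begin{proof}
On $\FF^{2r}$ consider the nondegenerate Hermitian form
\[ [(a,b),(a',b')]=\ip{a}{a'}-\ip{b}{b'}.\]
On $V$ let $Q_i=A_i^*A_i\oplus(-B_i^*B_i)$ and $J=I\oplus(-I)$. Then
\begin{equation}\label{forms}
\ip{Q_iw}{w'}=[L_iw,L_iw'],\qquad \ip{Q_iw}{Jw'}=\ip{L_iw}{L_iw'}.
\end{equation}
The hypothesis says that $\ip{Q_iz}{z}=0$ on $M$.

For each $\Lambda\subset[n]$, the dimension of $\spn_\RR\{Q_iz\}_{i\in \Lambda}$ is a lower semicontinuous function of $z\in M$. Choose $z$ to maximize the sum of these dimensions. Then each of them is constant near $z$ in $M$.

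Let $T$ be the tangent space of $M$ at $z$. Put $H=T$ in the real case and $H=T\cap\ii T$ in the complex case, so that $\dim_\FF H\ge m-c$. Differentiating the hypothesis gives $\operatorname{Re}\ip{Q_iz}{w}=0$ for $w\in T$. Therefore
\begin{equation}\label{normal}
\dim\spn_\RR\{Q_iz\}_{i=1}^n\le c,\qquad\text{and}\qquad \ip{Q_iz}{w}=0\text{ for }w\in H.
\end{equation}

Suppose $\{Q_iz\}_{i\in \Lambda}$ is independent over $\RR$ and $Q_jz$ lies in its real span. By the choice of $z$, there are smooth real functions $\gamma_i$ with $Q_jz'=\sum_{i\in \Lambda}\gamma_i(z')Q_iz'$ for all $z'\in M$ near $z$. Differentiating, we obtain
\begin{equation}\label{relation}
Q_jw=\sum_{i\in \Lambda}\gamma_i(z)Q_iw+\sum_{i\in \Lambda}d\gamma_i(w)\,Q_iz
\qquad\text{for } w\in T.
\end{equation}

If $L_iz\ne0$, let $N_i=\{a\in\FF^{2r}:[a,L_iz]=0\}$. This space has dimension $2r-1$ over $\FF$. It contains $L_iz$, and by \eqref{normal} it contains $L_iH$. Call $i$ {\it large} if $L_iz\ne0$ and $L_iH=N_i$, and {\it small} otherwise. The orthogonal complement of $N_i$ for $[\cdot,\cdot]$ is $\FF L_iz$. So for large $i$ and $w\in H$,
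\begin{equation}\label{large}
L_iw\in\FF L_iz\quad\Longleftrightarrow\quad \ip{Q_iw}{w'}=0\text{ for all }w'\in H.
\end{equation}

Choose a set $\Lambda_0$ of small indices so that $\{Q_iz\}_{i\in \Lambda_0}$ is a basis of $\spn_\RR\{Q_iz:i\text{ small}\}$. Then choose a set $\Lambda_1$ of large indices extending this to a basis of $\spn_\RR\{Q_iz\}_{i=1}^n$. Define
\[ W=\{w\in H: L_iw=0\text{ for }i\in \Lambda_0,\text{ and } L_iw\in\FF L_iz\text{ for }i\in \Lambda_1\}.\]
For $i\in \Lambda_0$ we have $L_iz\neq0$ and $L_iH\subsetneq N_i$, so $\dim_\FF L_iH\le2r-2$. For $i\in \Lambda_1$ we have $\dim_\FF(N_i/\FF L_iz)=2r-2$. Thus each of these indices imposes at most $2r-2$ linear conditions on $H$. By \eqref{normal} there are at most $c$ of them, and so
\[ \dim_\FF W\ge m-c-(2r-2)c.\]
It remains to show that $W\subset K(z)$. Fix $w\in W$ and $j\in[n]$.

\vskip6pt
\noindent{\bf Case 1}: $j$ is small.
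\vskip6pt
Apply \eqref{relation} with $\Lambda=\Lambda_0$. The first sum vanishes because $L_iw=0$ for $i\in \Lambda_0$. Taking the inner product with $Jw$ and using \eqref{forms},
\[ \|L_jw\|^2=\sum_{i\in \Lambda_0}d\gamma_i(w)\ip{L_iz}{L_iw}=0.\]

\vskip6pt
\noindent{\bf Case 2}: $j$ is large.
\vskip6pt
Apply \eqref{relation} with $\Lambda=\Lambda_0\cup \Lambda_1$ and take the inner product with $w'\in H$. The first sum contributes zero by the definition of $W$ and \eqref{large}. The second contributes zero by \eqref{normal}. Now \eqref{large} gives $L_jw\in\FF L_jz$.
\end{proof}

Combining Lemmas \ref{rigid} and \ref{count} gives the bound.

\begin{theorem}\label{lower}
Let $\{P_i\}_{i=1}^n$ be projections of rank at most $r$ on $\HH_m$, and let $\Omega\subset\cP$ be admissible. Then
\[ \codim(\Omega\setminus\cR)\ge\left\lceil\frac{m-1}{2r-1}\right\rceil-1.\]
\end{theorem}

\begin{proof}
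Suppose $Z_S$ is nonempty and has codimension $c$. Then the set $\{(p,\bar q):(p,q)\in Z_S\}$ contains a smooth manifold $M$ of codimension $c$, where the bar denotes coordinatewise conjugation. Define linear maps on $V_1=\HH_S$ and $V_2=\HH_{S^c}$ by
\[ A_iu=P_iu,\qquad B_iw=\overline{P_i\bar w}.\]
Their ranges have dimension at most $r$, so each range embeds isometrically in $\FF^r$. Also $\|A_ip\|=\|B_i\bar q\|$ whenever $p\sim q$. Let $z=(p,\bar q)$ be the point provided by Lemma \ref{count}.

A vector $(u,\bar v)$ lies in $K(z)$ exactly when $u$ and $v$ satisfy the hypothesis of Lemma \ref{rigid}. Hence $K(z)=\FF z$, and $1\ge m-(2r-1)c$. So $c\ge\lceil(m-1)/(2r-1)\rceil$. By \eqref{cover}, $\dim(\Omega\setminus\cR)\le1+\max_S\dim Z_S$, which completes the proof.
\end{proof}

\section{Even versus Odd Dimensions}

Theorem \ref{lower} gives no information when $r\ge m/2$. We now determine when the exceptional set can have positive measure.

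\begin{theorem}\label{parity}
Let $\{P_i\}_{i=1}^n$ be projections on $\HH_m$, let $G=\sum_iP_i$, and let $\Omega\subset\cP$ be admissible. The following are equivalent:
\begin{enumerate}
\item $\Omega\setminus\cR$ has positive measure.
\item There are a set $\emptyset\ne S\subsetneq[m]$ and constants $c_i>0$ such that
\[ \|P_iw\|^2=c_i\ip{Gw}{w}\quad\text{for all }w\in\HH_S\cup\HH_{S^c}\text{ and all }i.\]
\item $\cR$ has measure zero.
\end{enumerate}
Moreover, if these hold then $|S|=m/2$, so $m$ is even.
\end{theorem}

\begin{proof}
By Observation \ref{o1}, $G$ is positive definite.

$(1)\Rightarrow(2)$: One of the sets in the union \eqref{cover} has positive measure. For $x=p+tq$ in this set we have $\|P_ix_{S^c}\|=t\|P_ix_S\|$ for all $i$. Hence
\[ \frac{\|P_ix_S\|^2}{\ip{Gx_S}{x_S}}=\frac{\|P_ix_{S^c}\|^2}{\ip{Gx_{S^c}}{x_{S^c}}}.\]
After clearing denominators, this is a real polynomial identity on a set of positive measure, so it holds everywhere. The two sides depend on disjoint sets of variables, and therefore both equal a constant $c_i$. Since $P_i\neq0$, we have $c_i>0$.

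$(2)\Rightarrow(3)$: For almost every $x$, the number $t>0$ given by
\[ t^2=\ip{Gx_{S^c}}{x_{S^c}}/\ip{Gx_S}{x_S}\]
is defined and different from $1$. By (2), $x_S\sim x_{S^c}/t$. Observation \ref{o2} with $s=t$ gives $x\sim tx_S+x_{S^c}/t$, so $x\notin\cR$.

$(3)\Rightarrow(1)$: The set $\Omega$ is nonempty and open.

For the last statement, suppose $|S|\ne m/2$. By symmetry we may assume $|S|>|S^c|$. Let $G_1$ be the compression of $G$ to $\HH_S$, and let $u\in\HH_S$ be a unit eigenvector for its largest eigenvalue $\lambda$. By (2), with respect to $\HH_S\oplus\HH_{S^c}$,
\[ P_i=\begin{bmatrix}c_iG_1&C_i\\C_i^*&*\end{bmatrix}.\]
From $P_i^2=P_i$ we get $c_iG_1(I-c_iG_1)=C_iC_i^*$. The right side is singular, since its rank is at most $|S^c|$. As $G_1$ is invertible, $1$ is an eigenvalue of $c_iG_1$. Since $c_iG_1\le I$, this forces $c_i\lambda=1$. Thus $\|P_iu\|=1$, and so $P_iu=u$, for every $i$.

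The reflection $U=I-2uu^*$ therefore commutes with every $P_i$, and $Ux\sim x$ for all $x$. Choose $x\in\Omega$ with $x_{S^c}\ne0$ and $\ip{x}{u}\neq0$. Then $Ux\ne x$, while $Ux$ and $x$ agree on $S^c$. So $Ux$ is not a multiple of $x$, and one of the ratios $|(Ux)_j|/|x_j|$ equals $1$. This contradicts Proposition \ref{structure}.
\end{proof}

Together, Theorems \ref{lower} and \ref{parity} give the bound \eqref{kappa}.

\begin{theorem}\label{main}
If $\{P_i\}_{i=1}^n$ are projections of rank at most $r$ on $\HH_m$ and $\Omega\subset\cP$ is admissible, then
\[ \codim(\Omega\setminus\cR)\ge\kappa(m,r).\]
\end{theorem}

\begin{proof}
For $r\le m/2$ this is Theorem \ref{lower}. For $r>m/2$, we have $\kappa(m,r)=0$ if $m$ is even and $\kappa(m,r)=1$ if $m$ is odd. In the odd case apply Theorem \ref{parity}.
\end{proof}

We next draw the consequences promised in the introduction. Their hypothesis covers all families of vectors when $m\ge3$.

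\begin{corollary}\label{ae}
Suppose $m$ is odd, or all the $P_i$ have rank less than $m/2$.
\begin{enumerate}
\item In $\CC_m$, the set $\cP\setminus\cR$ has measure zero.
\item In both $\RR_m$ and $\CC_m$, the family does phase retrieval at almost every vector if and only if it does phaseless reconstruction at almost every vector.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r$ is the largest rank, the hypothesis gives $\kappa(m,r)\ge1$. For (1), let $\Omega$ be the interior of $\cP$. The set $\cP\setminus\Omega$ is semialgebraic with empty interior, so it is null. If $\Omega\neq\emptyset$, then $\Omega\setminus\cR$ is null by Theorem \ref{main}.

For (2), if $\HH_m\setminus\cP$ is null, then it lies in a proper real algebraic set. The complement $\Omega$ of that set is admissible and has full measure, so Theorem \ref{main} applies. The converse holds because $\cR\subset\cP$.
\end{proof}

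To count measurements we use the following result \cite[Theorem 2.6]{X}.

\begin{theorem}[Xu]\label{xu}
Let $M$ be a compact connected real analytic manifold without boundary, of dimension $k\ge1$, and let $f:M\to\RR^k$ be real analytic. Then $\{x\in M:f^{-1}(f(x))=\{x\}\}$ has measure zero.
\end{theorem}

\begin{corollary}\label{number}
Suppose $m$ is odd, or all the $P_i$ have rank less than $m/2$.
\begin{enumerate}
\item In $\CC_m$, if $\cP$ has positive measure then $n\ge2m$.
\item In $\RR_m$, if $\cP$ has full measure then $n\ge m+1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $G$ is positive definite, and $\cR$ has positive measure by Corollary \ref{ae}. Following \cite{X}, define a map on the projective space of $\HH_m$ by
\[ f([x])=\left(\|P_ix\|^2/\ip{Gx}{x}\right)_{i=1}^{n-1}\in\RR^{n-1}.\]
If $f([y])=f([x])$, we can rescale $y$ so that $y\sim x$. Hence $[x]$ is alone in its fiber whenever $0\neq x\in\cR$. By Theorem \ref{xu}, with zero coordinates appended to $f$ if necessary, $n-1$ must exceed the dimension of the projective space. That dimension is $2m-2$ in the complex case and $m-1$ in the real case.
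\end{proof}

Both counts are attained by generic vectors, since these do phaseless reconstruction almost everywhere \cite{BCE,FMNW,HRWX}.

\section{Sharpness}

We now show that Theorem \ref{main} cannot be improved for any $m$ and $r$. Relative phases will be passed along the edges of a connected graph, as in the polarization method of \cite{ABFM}. The smallest real case is the pair $(1,1),(1,-1)$ from \cite{BCGJT}. Let $\Omega_0$ be the admissible set of vectors with no zero coordinate.

\begin{theorem}\label{sharp}
Let $1\le r\le m/2$. In both $\RR_m$ and $\CC_m$ there is a family of at most $12m$ projections of rank $r$ with
\[ \Omega_0\subset\cP\quad\text{and}\quad\codim(\Omega_0\setminus\cR)=\kappa(m,r).\]
\end{theorem}

\begin{proof}
Let $d=\lceil(m-1)/(2r-1)\rceil$. We first construct a set $S\subset[m]$ and blocks $(S_a,S_a')$, $1\le a\le d$, with
\[ S_a\subset S,\qquad S_a'\subset S^c,\qquad |S_a|=|S_a'|=r.\]
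Use $2r$ indices for the first block. Since $d-1=\lceil(m-2r)/(2r-1)\rceil$, the remaining indices can be divided into $d-1$ nonempty groups of size at most $2r-1$, labeled $a=2,\ldots,d$. Distribute group $a$ between $S_a$ and $S_a'$, with at most $r$ indices in $S_a$ and at most $r-1$ in $S_a'$. Fill these sets up to size $r$ with indices from $S_1$ and $S_1'$ respectively, and put $S=\bigcup_aS_a$. Each block after the first meets the first block, and contains an index belonging to no other block.

For each block, write $S_a=\{j_l\}$ and $S_a'=\{k_l\}$ with $l\in\mathbb Z/r\mathbb Z$. Let $\{e_j\}$ be the standard basis, and take the projections onto the subspaces
\[ \spn\{e_{j_l}+\omega_le_{k_{l+\delta}}:l\in\mathbb Z/r\mathbb Z\}.\]
Here $\delta\in\{0,1\}$, each $\omega_l$ lies in $\{\pm1,\pm\ii\}\cap\FF$, and at most one $\omega_l$ differs from $1$. The number of projections is at most $2(3r+1)d\le8rd\le8(m+r)\le12m$. Each of them satisfies
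\begin{equation}\label{meas}
\|Px\|^2=\tfrac12\left(\|x_{S_a}\|^2+\|x_{S_a'}\|^2\right)
+\sum_l\operatorname{Re}\left(\omega_lx_{j_l}\overline{x_{k_{l+\delta}}}\right).
\end{equation}

Changing the sign of one $\omega_l$ and subtracting, we see that the measurements determine each product $x_{j_l}\overline{x_{k_{l+\delta}}}$. The pairs $\{j_l,k_{l+\delta}\}$ form a connected graph on each block, and hence a connected graph on $[m]$. If $x\in\Omega_0$ and $y\sim x$, then on each edge $\{j,k\}$,
\[ (y_j/x_j)\overline{(y_k/x_k)}=1.\]
So all the numbers $y_j/x_j$ are nonzero and have one common phase. This proves $\Omega_0\subset\cP$.

For $x\in\Omega_0$ put $t(x)=\|x_{S_1'}\|/\|x_{S_1}\|$ and
\[ f_a(x)=\|x_{S_a'}\|^2-t(x)^2\|x_{S_a}\|^2,\qquad 2\le a\le d.\]
Suppose all $f_a(x)=0$ and $t=t(x)\ne1$, and let $y=tx_S+x_{S^c}/t$. Passing from $x$ to $y$ interchanges the two norms on the right of \eqref{meas} and preserves the products. So $y\sim x$, and $x\notin\cR$.

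The vector $x^0$ which equals $1$ on $S$ and $2$ on $S^c$ satisfies these conditions, with $t=2$. At $x^0$, differentiate in the real direction of a coordinate belonging only to block $a$. The derivative of $f_b$ is nonzero exactly when $b=a$. So near $x^0$, the equations $f_2=\cdots=f_d=0$ define a manifold of codimension $d-1=\kappa(m,r)$ inside $\Omega_0\setminus\cR$. Theorem \ref{main} gives the reverse inequality.
\end{proof}

For $r>m/2$ we have $\kappa(m,r)=\kappa(m,\lfloor m/2\rfloor)$, so the family of rank $\lfloor m/2\rfloor$ attains the bound. When $m=2r$ there is a single block and there are no equations $f_a=0$. So Corollary \ref{ae} fails in every even dimension once rank $m/2$ is allowed:

\begin{corollary}
For every even $m$, there are projections of rank $m/2$ on $\RR_m$ and on $\CC_m$ which do phase retrieval at every vector with no zero coordinate, and do phaseless reconstruction only on a set of measure zero.
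\end{corollary}

We end with two examples explaining the definition of an admissible set.

\begin{example}\label{realex}
In the real case it is not enough for $\Omega$ to be open. Take the vectors $e_1$ and $e_j-e_1$, $2\le j\le m$. The open set
\[ \{x:|x_j-x_1|<|x_1|\text{ for all }j\}\]
is closed under $\sim$, and each of its vectors has coordinates of one sign. So it lies in $\cP$. But replacing $x_2$ by $2x_1-x_2$ preserves the measurements, so $\cR$ has measure zero.
\end{example}

\begin{example}
In the complex case, $\Omega$ cannot be replaced by all of $\cP$. For $m\ge4$, take the vectors
\[ e_1+\omega e_2\quad\text{and}\quad e_1+e_2+\omega e_k,\qquad 3\le k\le m,\quad \omega\in\{\pm1,\pm\ii\}.\]
Their measurements determine $x_1\overline{x_2}$ and each $(x_1+x_2)\overline{x_k}$. So every $x\in\Omega_0$ with $x_1\overline{x_2}>0$ lies in $\cP$. Interchanging the first two coordinates of such an $x$ preserves the measurements, so $x\notin\cR$ if $x_1\ne x_2$. Thus the null set $\cP\setminus\cR$ of Corollary \ref{ae} has codimension $1$ here, although $\kappa(m,1)=m-2$.
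\end{example}

\end{document}
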